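# Adaptive Network Formation without Learning Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manager pairs $n$ agents in batches, subject to workload limits, and sees only the output of the pairs she forms. Xu and Zhou (2025) model this problem with $K$ latent types and propose a policy that estimates them. We determine how much output must be lost to learning, and show that the types need not be estimated or counted, and need not exist. Let $d$ be the workload per batch and $D$ the total workload. For an *arbitrary* unknown matrix of expected pair outputs, one polynomial-time policy has regret $\tilde O(n\sqrt D\,\|x\|+nd)$ against every pairing plan $x$ simultaneously, where $\|x\|$ is the Frobenius norm. With $K$ types this gives $\tilde O(n\sqrt{KD}+nd)$, without knowledge of $K$ and without any separation or balance condition. We prove a matching lower bound and extend both bounds to agent turnover. For known $K$, we also find the minimax regret under every schedule of batch sizes. The suppressed logarithms involve only $D$. The analogous adaptation is impossible in ordinary bandits. Here it follows from a comparison between matching under a norm constraint and matching under a budget of random tolls.

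**Keywords:** Adaptive network formation, batched bandits, minimax regret, model selection, weighted stochastic block model, random assignment.

## 1 Introduction

Firms decide which employees work together, and platforms decide which users interact. The value of a pairing depends on traits that the decision-maker cannot see, and only the joint result is recorded. Each agent can take on a limited number of tasks, so in a large pool almost every pair remains untried.

Xu and Zhou (2025) formulate this problem as a batched bandit built on the weighted stochastic block model of Bonhomme (2021). Their policy estimates latent types and complementarities after each batch and then solves a matching problem. In simulations it improves quickly and tolerates turnover. Xu and Zhou (2026) show, under regularity conditions, that regret per interaction vanishes as batches grow, and they study an unknown number of types and misspecified models numerically. These papers leave open how small regret can be, and what it costs when the number of types is unknown, when agents leave, or when the block model is false.

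We answer these questions up to logarithmic factors. Describe a pairing plan by a matrix $x$ whose row and column sums are about one, and call its Frobenius norm $\|x\|$ its *selectivity*. Uniform pairing has selectivity about $1$, and a fixed matching has selectivity $\sqrt n$. A rule based on any classification into $K$ types has selectivity $O(\sqrt K)$. Suppose that $N$ agents pass through the $n$ positions. Theorem 1 gives one policy whose regret against every plan $x$ is

$$\tilde O\big(\|x\|\sqrt{nND}+Nd\big).$$

No structure is imposed on expected outputs. The policy therefore competes with the best $K$-type rule, for every $K$ and every classification, whether or not a block model holds. If one does hold, the bound is minimax optimal. Theorem 2 treats arbitrary batch sizes when $K$ is known, and Theorem 3 gives the lower bounds.

The policy never estimates a type. It assigns each pair an independent uniform *toll*. Plans with a small total toll use mostly cheap pairs, which are few enough to be evaluated one by one. We show that a toll budget of $s^2$ buys the same output as a selectivity budget of $s$, up to a logarithmic rescaling of $s$. The best output is concave in selectivity. Hence, if a slightly larger toll budget brings little gain, no much larger budget can repay the cost of exploring it, and the policy can find the right budget by local tests. In ordinary bandits, by contrast, adapting to unknown smoothness or to an unknown number of optimal arms costs a polynomial factor (Locatelli and Carpentier (2018), Hadiji (2019), Zhu and Nowak (2020)).

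Earlier work on learning to form teams or matches takes the production rule as known (Johari et al. (2018, 2021), Eichhorn et al. (2022)). Treating every pair as a separate arm gives regret $\tilde O(n^{3/2}\sqrt D)$ (Kveton et al. (2015)), which is uninformative when $D<n$. Sentenac et al. (2021) study rank-one matching, and Tang et al. (2026) use low-rank matrix completion. Pal et al. (2023), Lee et al. (2023) and Lu and Zhang (2026) study latent user groups when arms have no capacity limits. These structured results assume that their model is correct, and we know of no earlier guarantee like Theorem 1.

Several of our tools have precedents. Random subsampling of arms goes back to Berry et al. (1997), and Lee et al. (2023) sample arms at several accuracies. That random costs admit a perfect matching of bounded expected cost is due to Walkup (1979). Our generalization follows the decomposition and cut-sampling method of Benczúr and Karger (1996) and Goel et al. (2010). The exploration step is a weighted version of optimal design (Kiefer and Wolfowitz (1960)) and inverse gap weighting (Foster and Rakhlin (2020)). It keeps a floor on output, as in conservative bandits (Wu et al. (2016)).

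Section 2 describes the problem, and Section 3 introduces the tolls. The regret bounds are in Section 4 and the policies in Section 5. Section 6 concludes, and Appendix A contains the proofs.

## 2 Online Network Formation and Its Regret

### 2.1 Setup

There are $n\ge4$ positions, each held by an agent. A task is performed by an ordered pair $e=(i,j)$ with $i\ne j$. Fix workload limits $1/2\le r_l\le1\le r_h\le2$. A *plan* is an element of

$$\Psi=\Big\{x\in\mathbb R_+^{n\times n}:\ x_{ii}=0,\ \sum_e x_e=n,\ \text{all row and column sums lie in }[r_l,r_h]\Big\}. \tag{2.1}$$

For any array $v$ indexed by pairs, write $v(x)=\langle v,x\rangle=\sum_ev_ex_e$.

Batch $t=1,\dots,T$ has $nd_t$ tasks, where $d_t$, $r_ld_t$ and $r_hd_t$ are given positive integers. Using past data and private randomization, the manager chooses an integer matrix $A_t\in d_t\Psi$ that counts the tasks of each pair. Put $D_t=d_1+\dots+d_t$, $D_0=0$ and $D=D_T$.

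**Assumption 1 (Outcomes).** *Given the past and $A_t$, the outcomes of the tasks in batch $t$ are independent and lie in $[0,1]$. A task of pair $e$ has mean $\mu_{t,e}$. All outcomes are observed at the end of the batch.*

**Assumption 2 (Exogenous Turnover).** *Between batches, some positions may receive new agents, and the manager observes which ones. The mean of a pair changes only when one of its members is replaced. All replacements and means are fixed in advance. The manager knows a bound $N\in[n,nT]$ on the number of agents ever present.*

A *fixed pool* has $N=n$ and $\mu_t=\mu$. The *$K$-type model* adds the restriction that a pair with types $a,b\in[K]$ has mean $\Upsilon(a,b)$. Both $\Upsilon$ and the types are arbitrary and unknown. Types may be rare or nearly indistinguishable.

**Remark 1.** Xu and Zhou (2025) limit each agent's total number of tasks, whereas (2.1) limits each role. Every network in $d_t\Psi$ has total workloads in $[2r_ld_t,2r_hd_t]$. With symmetric means the two constraints give the same oracle value, because any plan can be symmetrized. We allow repeated pairs, as they do, and omit their clipping constraint.

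### 2.2 Benchmarks and Their Selectivity

The regret against plans $\boldsymbol x=(x_1,\dots,x_T)$ is

$$\mathrm{Reg}(\boldsymbol x)=\sum_{t=1}^T\big(d_t\,\mu_t(x_t)-\mathbb E\,\mu_t(A_t)\big). \tag{2.2}$$

The regret against the oracle is $\mathrm{Reg}^*=\max_{\boldsymbol x}\mathrm{Reg}(\boldsymbol x)$, which is at most $nD$.

Let $\|x\|^2=\sum_ex_e^2$. By Cauchy–Schwarz, $\|x\|\ge1$ on $\Psi$. Call $x$ *$K$-type based* if, for some classification into $K$ types, $x_{ij}$ depends only on the types of $i\neq j$. Such a plan satisfies

$$\|x\|^2\le8K. \tag{2.3}$$

Indeed, if the type of $i$ has $n_a$ members, the value $x_{ij}$ occurs at least $\max(1,n_a-1)\ge n_a/2$ times in column $j$. So $x_{ij}\le4/n_a$, and row $i$ contributes at most $8/n_a$.

Throughout, $C$ and $c_0$ denote positive absolute constants that may change from line to line.

## 3 Sparsification via Random Tolls

### 3.1 Working Groups

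If $n<16D^3$, all positions form one group. Otherwise, partition them uniformly at random into groups of fixed sizes in $[8D^3,16D^3)$. Our policies run separately in each group, which removes $n$ from the logarithms. For a group $I$ of size $m$, let $\Psi_I$ be the set (2.1) on the positions in $I$, with total mass $m$.

**Proposition 1.** *Fix means $\mu$ and a plan $x\in\Psi$. There is a plan $x^I\in\Psi_I$, depending on the random group $I$, such that*

$$\|x^I\|\le12\|x\|\qquad\text{and}\qquad \mathbb E\,\mu(x^I)\ge\frac mn\,\mu(x)-\frac{14\,m\|x\|^2}{D}.$$

When working inside a group, we write $\Psi$ for $\Psi_I$. Set

$$L=C_0\log(2D),\qquad B=40\sqrt L,$$

where $C_0$ is a sufficiently large absolute constant. Note that $L\ge(C_0/4)\log(mD)$.

### 3.2 Toll Budgets and Selectivity Budgets

For each pair of positions in the group, draw an independent $U_e$ uniform on $[0,1]$. Its *toll* is

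$$c_e=U_e+L/m.$$

Tolls are drawn once, serve only to guide exploration, and do not enter the regret. Every plan has a cheap substitute.

**Proposition 2.** *Fix $x\in\Psi$. With probability at least $1-3e^{-L/400}$, there is a plan $y$ that has the same row and column sums as $x$, vanishes wherever $x$ does, and satisfies*

$$c(y)\le6L\|x\|^2,\qquad\langle x,y\rangle\ge\|x\|^2/4.$$

Let $\Psi(s)=\{y\in\Psi:c(y)\le s^2\}$. With the convention $\max\emptyset=-\infty$, define

$$V(s)=\max_{y\in\Psi(s)}\mu(y),\qquad W(R)=\max_{x\in\Psi,\ \|x\|\le R}\mu(x).$$

The uniform plan has norm less than $2$, so $W$ is finite, nondecreasing and concave on $[2,\infty)$.

**Proposition 3.** *Fix $\mu$ and $s\ge1$. With probability at least $1-4e^{-L/400}$,*

$$W(4s)\le V(Bs)\le W(3Bs). \tag{3.1}$$

The first inequality suffices when the right budget is known. Adaptation uses both. To see why the toll scale is quadratic, note that a fraction $\alpha$ of a matching can be bought for about $\alpha^2$ times its toll, by taking its cheapest pairs.

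## 4 Regret Results

### 4.1 Regret When the Structure is Unknown

**Theorem 1.** *Let Assumptions 1–2 hold, and let $d_t=d$ for all $t$. For all means and all sequences of plans $\boldsymbol x$, Algorithm 1 satisfies*

$$\mathrm{Reg}(\boldsymbol x)\le C\log^{7/2}(2D)\Big(\sqrt{nND}\,\max_t\|x_t\|+Nd\Big). \tag{4.1}$$

*The algorithm is given only $n,N,d,T$ and the workload limits. It runs in time polynomial in $n$ and $D$.*

**Corollary 1.** *Under the conditions of Theorem 1, the following hold for the same algorithm.*

*(i) For every $K$, the regret against any sequence of $K$-type based plans is at most*

$$C\log^{7/2}(2D)\big(\sqrt{KnND}+Nd\big).$$

*In the $K$-type model, this bounds $\mathrm{Reg}^*$.*

*(ii) Suppose that the pool is fixed and $\mu_{ij}=f(\xi_i,\xi_j)$ for unobserved traits $\xi_i\in[0,1]^q$. If $|f(u)-f(v)|\le\|u-v\|_\infty^\beta$ for some $\beta\in(0,1]$, then*

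$$\mathrm{Reg}^*\le C_q\log^{7/2}(2D)\;n\big(D^{(\beta+q)/(2\beta+q)}+d\big),$$

*where $C_q$ depends only on $q$.*

If $N$ agents pass through the pool, their mean tenure, measured in workload, is $\tau=nD/N$. By part (i), the loss per task is $\tilde O(\sqrt{K/\tau}+d/\tau)$, however large the pool is.

### 4.2 Regret When the Batch Sizes are Arbitrary

**Theorem 2.** *Let Assumption 1 hold with a fixed pool and any batch sizes. Given $\kappa\ge1$, Algorithm 2 runs in polynomial time and satisfies, for every $t\geq2$ and every plan with $\|x\|\le\kappa$,*

$$\mu(x)-\frac{\mathbb E\,\mu(A_t)}{d_t}\le C\log^{3/2}(2D)\,\frac{n\kappa}{\sqrt{D_{t-1}}}. \tag{4.2}$$

*In the $K$-type model, the choice $\kappa=\sqrt{8K}$ therefore gives, with $K/0=\infty$,*

$$\mathrm{Reg}^*\le C\log^{3/2}(2D)\;n\sum_{t=1}^Td_t\min\Big\{1,\sqrt{K/D_{t-1}}\Big\}. \tag{4.3}$$

### 4.3 Lower Bounds

**Theorem 3.** *Let $2\le K\le n$. In each setting below, every policy has a $K$-type instance, with symmetric means and binary outcomes, on which the stated bound holds.*

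*(i) With a fixed pool and any batch sizes,*

$$\mathrm{Reg}^*\ge c_0\,n\max_t\,D_t\min\Big\{1,\sqrt{K/D_{t-1}}\Big\}.$$

*(ii) With equal batches and at most $N$ agents,*

$$\mathrm{Reg}^*\ge c_0\min\big\{nD,\ \sqrt{KnND}+Nd\big\}.$$

By part (ii), Corollary 1(i) is optimal in all of $n,K,N,d,D$ up to its logarithm, even among policies that know $K$. Part (i) matches (4.3) up to logarithms. To see this, group the batches $t\ge2$ by the dyadic range of $D_{t-1}$. Each of the $O(\log 2D)$ ranges contributes to the sum in (4.3) at most $\sqrt2$ times the maximum in (i).

**Remark 2.** Suppose that $r_l=r_h=1$, that $K\le D$ is known, and that the manager chooses the sizes of at most $T$ batches. Balancing the terms as in Perchet et al. (2016) gives minimax regret $\tilde\Theta\big(nK(D/K)^{1/(2-2^{1-T})}\big)$. In particular, $O(\log\log D)$ batches attain $\tilde O(n\sqrt{KD})$.

## 5 Online Network Formation Algorithms

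Fix a group. In each batch the manager computes a plan $y$ and draws an integer network in $d_t\Psi$ with mean $d_ty$. Every entry is $\lfloor d_ty_e\rfloor$ or $\lceil d_ty_e\rceil$. This is possible in polynomial time, because these constraints define a flow polytope with integer vertices.

A *spell* of a pair is a maximal run of batches in which neither member is replaced. Let $X_e$ be the output of pair $e$ so far in its current spell. Let $H_e$ be $L$ plus the sum of its planned loads $d_ty_e$ so far in that spell. Define a lower confidence bound and a width by

$$\ell_e=\frac{(X_e-3\sqrt{LH_e})_+}{H_e},\qquad w_e=\min\big\{1,\,7\sqrt{L/H_e}\big\}. \tag{5.1}$$

The *certified output* at budget $s$ is $M(s)=\max_{y\in\Psi(s)}\ell(y)$. Given a floor $F$ and a workload $d'$, both algorithms solve

$$\max_{y\in\Psi}\ \sum_e\frac{\log(H_e+d'y_e)}{c_e}\qquad\text{subject to}\quad\ell(y)\ge F. \tag{5.2}$$

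This explores cheap pairs as much as the floor permits. The two algorithms differ in how they set the floor.

**Algorithm 1 (Adaptive Tolls).** *Put*

$$\rho=L^{3/2}m\sqrt{\frac N{nD}},\qquad s_0=\max\Big\{1,\ d\sqrt{\frac N{nD}}\Big\},\qquad s_j=B^js_0.$$

*Let $J$ be the least $j\ge1$ with $s_j^2\ge m+L$, so that $\Psi(s_J)=\Psi$ and $J+1\le L$. In each batch:*

1) *Certification: Set $F=\max_{1\le j\le J}\{M(s_j)-B\rho s_j\}$.*
2) *Optimization: Solve (5.2) with $d'=d$, and draw the network.*
3) *Updating: Update $X_e$ and $H_e$. Reset them to $0$ and $L$ when a spell ends.*

**Algorithm 2 (Fixed Toll Budget).** *Put $s=3B\kappa$ and $\Lambda=1+\sum_e1/c_e$. If $\Psi(s)$ is empty, use the uniform plan throughout. Otherwise, merge the batches into epochs. The first epoch is batch 1. Each later epoch ends as soon as cumulative workload has at least doubled, or at batch $T$. Start with $\varepsilon=m$. In an epoch of total workload $d'$:*

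1) *Certification: Set $F=M(s)-\varepsilon$.*
2) *Optimization: Solve (5.2), and use the solution in every batch of the epoch.*
3) *Updating: Update $X_e$ and $H_e$, and set $\varepsilon=7s\sqrt{L\Lambda/d'}$.*

Each step is a linear program or a smooth concave maximization over a polytope. The proofs use only the first-order condition for (5.2), and an additive error of $1/D$ in that condition changes only constants. Polynomial time therefore suffices.

## 6 Conclusion

Up to logarithms, the price of competing with a pairing plan is set by its selectivity, whatever the production technology. This yields the minimax regret of the latent-type model, including under turnover, and shows that attaining it requires no clustering and no knowledge of the number of types.

These are worst-case results with unoptimized constants, and estimating types may do better when they are well separated. Our policies also rely on repeating pairs. We leave open the problem in which each pair may meet only once, and the least number of batches that permits adaptation to $K$.

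## References

Altschuler, J., Weed, J., and Rigollet, P. (2017), "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *NeurIPS*.

Benczúr, A. and Karger, D. (1996), "Approximating s-t minimum cuts in Õ(n²) time," *STOC*.

Berry, D., Chen, R., Zame, A., Heath, D., and Shepp, L. (1997), "Bandit problems with infinitely many arms," *Annals of Statistics*, 25.

Bonhomme, S. (2021), "Teams: Heterogeneity, sorting, and complementarity," arXiv:2102.01802.

Eichhorn, M., Banerjee, S., and Kempe, D. (2022), "Online team formation under different synergies," *WINE*.

Foster, D. and Rakhlin, A. (2020), "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*.

Freedman, D. (1975), "On tail probabilities for martingales," *Annals of Probability*, 3.

Goel, A., Kapralov, M., and Khanna, S. (2010), "Perfect matchings via uniform sampling in regular bipartite graphs," *ACM Transactions on Algorithms*, 6.

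Hadiji, H. (2019), "Polynomial cost of adaptation for X-armed bandits," *NeurIPS*.

Hoffman, A. (1960), "Some recent applications of the theory of linear inequalities to extremal combinatorial analysis," *Proceedings of Symposia in Applied Mathematics*, 10.

Johari, R., Kamble, V., and Kanoria, Y. (2021), "Matching while learning," *Operations Research*, 69.

Johari, R., Kamble, V., Krishnaswamy, A., and Li, H. (2018), "Exploration vs. exploitation in team formation," arXiv:1809.06937.

Karger, D. and Stein, C. (1996), "A new approach to the minimum cut problem," *Journal of the ACM*, 43.

Kiefer, J. and Wolfowitz, J. (1960), "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, 12.

Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. (2015), "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. (2023), "Context-lumpable stochastic bandits," *NeurIPS*.

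Locatelli, A. and Carpentier, A. (2018), "Adaptivity to smoothness in X-armed bandits," *COLT*.

Lu, C. and Zhang, Z. (2026), "Optimal online regret for context-lumpable bandits," arXiv:2610.18258.

Pal, S., Suggala, A., Shanmugam, K., and Jain, P. (2023), "Optimal algorithms for latent bandits with cluster structure," arXiv:2301.07040.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016), "Batched bandit problems," *Annals of Statistics*, 44.

Sentenac, F., Yi, J., Calauzènes, C., Perchet, V., and Vojnovic, M. (2021), "Pure exploration and regret minimization in matching bandits," arXiv:2108.00230.

Tang, Z., Chen, W., and Xu, K. (2026), "Match made with matrix completion: Efficient learning under matching interference," arXiv:2601.06982.

Walkup, D. (1979), "On the expected value of a random assignment problem," *SIAM Journal on Computing*, 8.

Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. (2016), "Conservative bandits," *ICML*.

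Xu, Y. and Zhou, B. (2025), "Batched adaptive network formation," February draft; revised as arXiv:2507.18961.

Xu, Y. and Zhou, B. (2026), "Sequential learning for adaptive network formation with unobserved heterogeneity," arXiv:2612.31992.

Zhu, Y. and Nowak, R. (2020), "On regret with multiple best arms," *NeurIPS*.

## A Proofs

### A.1 Proof of Proposition 1

With one group, take $x^I=x$. Otherwise $m\ge8D^3$.

*Restriction.* Delete the entries of $x$ that exceed $D/n$. This removes mass at most $n\|x\|^2/D$. Let $z$ be the remaining matrix, restricted to $I\times I$ and multiplied by $(n-1)/(m-1)$. Its entries are at most $\delta=2D/m\le1/(4D^2)$, and

$$\mathbb E\,\mu(z)\ge\frac mn\mu(x)-\frac{m\|x\|^2}D,\qquad\mathbb E\|z\|^2\le2\|x\|^2.$$

For disjoint sets of positions, the events that they lie in $I$ are negatively correlated. So, given $i\in I$, the $i$th row sum of $z$ has variance at most $2\delta$. Its mean is at most the $i$th row sum of $x$. The same holds for columns. By the same negative correlation,

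$$\mathrm{Var}\,\|z\|^2\le\mathbb E\sum_{i\in I}\Big(\sum_{e\ni i}z_e^2\Big)^2\le\delta^2m\cdot4(4+2\delta)\le9/D.$$

Thus $\|z\|^2\le3\|x\|^2$ except with probability $9/D$.

*Repair.* We use the rounding of Altschuler et al. (2017). The row sums of $x$ indexed by $I$ have a total with mean $m$ and variance at most $m$. Move them within $[r_l,r_h]$ so that they total $m$, at expected $\ell_1$ cost at most $\sqrt m$. Do the same for the columns, and call the results the targets.

Scale down the rows of $z$ that exceed their targets, and then the columns. The expected mass lost is at most $2m\sqrt{2\delta}+2\sqrt m\le3m/D$. The remaining deficits $u,v\in[0,2]^I$ have equal sums. If they are nonzero, add $uv^\top/\|u\|_1$, whose norm and trace are at most $2$. All targets are now met.

To clear a diagonal entry $(i,i)$, move equal mass from it and from off-diagonal entries $(k,l)$, with $k,l\ne i$, to $(i,l)$ and $(k,i)$. Such entries carry mass at least $m-6\ge2$, so this is possible. In total, these moves change the matrix by at most $8$ in $\ell_1$ and lower output by at most $2$.

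If $\|z\|^2\le3\|x\|^2$, let $x^I$ be the result, whose norm is at most $\sqrt3\|x\|+10\le12\|x\|$. Otherwise use the uniform plan, at expected cost at most $9m/D$. The losses sum to at most $14m\|x\|^2/D$. ∎

### A.2 Proof of Proposition 2

We use two classical results.

- In a weighted graph with $p$ vertices and minimum cut $\lambda>0$, at most $p^{2k}$ cuts have weight at most $k\lambda$, for each integer $k\ge1$ (Karger and Stein (1996)).
- Prescribe net outflows that sum to zero at the vertices of a digraph, and an interval of allowed flow on each arc. A feasible flow exists if and only if, for every vertex set, its prescribed outflow is at most the sum of upper bounds on leaving arcs minus the sum of lower bounds on entering arcs (Hoffman (1960)).

*Step 1: Decomposition.* View $x$ as a weighted bipartite graph on $m$ rows and $m$ columns. Start with one part containing all vertices. While some part has an internal cut of weight less than $1/8$, split it along that cut. Suppose that this ends with $k$ parts. The pairs crossing between parts have total weight less than $k/8$. Hence at least $k/2$ parts have boundary weight less than $1/2$.

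Every vertex has weighted degree at least $1/2$. So such a part has $p\ge2$ vertices and internal weight at least $(p-1)/4\ge p/8$. This weight lies on at most $p^2/4$ pairs, so the part contributes at least $1/16$ to $\|x\|^2$. Thus $k\le32\|x\|^2$, and the crossing weight is at most $4\|x\|^2$.

*Step 2: Sampling.* Set $z_e=x_e$ if $e$ is crossing or $x_e\ge1/L$. Otherwise set $z_e=\mathbb 1\{U_e<Lx_e\}/L$. These variables are independent, with

$$\mathbb Ez_e=x_e,\qquad|z_e-x_e|\le1/L,\qquad\mathrm{Var}\,z_e\le x_e/L.$$

Direct all pairs from rows to columns. For a nonempty proper subset $S$ of a part, let "out" and "in" denote the internal pairs that leave and enter $S$. We require

$$x(\mathrm{out})-x(\mathrm{in})\le2z(\mathrm{out})-\tfrac12z(\mathrm{in}). \tag{A.1}$$

Let $v=x(\mathrm{out})+x(\mathrm{in})\ge1/8$. The mean of the right side exceeds the left side by at least $v/2$. Its variance is at most $4v/L$, and each summand is within $2/L$ of its mean. By Bernstein's inequality, (A.1) fails with probability at most $e^{-Lv/35}$. Group the sets by $v\in[j/8,(j+1)/8)$. The probability of any failure is at most

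$$\sum_{j\ge1}4m\,(2m)^{2j+2}e^{-Lj/280}\le e^{-L/400}.$$

If no failure occurs, Hoffman's theorem gives a flow $y$ on each part with $z/2\le y\le2z$ and the same internal row and column sums as $x$. Put $y=x$ on crossing pairs. Then $y$ has the required sums and support.

*Step 3: Toll and overlap.* On internal pairs, $z_eU_e\le x_e\mathbb 1\{U_e\le Lx_e\}$. These upper bounds are independent, lie in $[0,2]$, and have total mean at most $L\|x\|^2$. By Chernoff's bound, their sum is at most $2L\|x\|^2$ except with probability $e^{-L/6}$. Then

$$c(y)\le4\|x\|^2+4L\|x\|^2+L\le6L\|x\|^2.$$

Finally, $\langle x,z\rangle$ has mean $\|x\|^2$ and variance at most $\|x\|^2/L$, with summands within $1/L$ of their means. By Bernstein's inequality, it is at least $\|x\|^2/2$ except with probability $e^{-L/10}$. Since $y\ge z/2$, the claim follows. ∎

### A.3 Proof of Proposition 3

For $R\ge2$, let $x$ attain $W(R)$. This plan does not depend on the tolls. The uniform plan satisfies the norm constraint strictly, so the Karush–Kuhn–Tucker conditions give

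$$\mu=\varphi+\eta x-\sigma.$$

Here $\eta\ge0$ and $\eta\|x\|=\eta R$. The array $\sigma\ge0$ vanishes on the support of $x$. The array $\varphi$ is a row term plus a column term, and $x$ maximizes $\varphi$ over $\Psi$. With $p=\varphi(x)$, it follows that

$$\mu(y)\le p+\eta\langle x,y\rangle\qquad(y\in\Psi). \tag{A.2}$$

Equality holds if $y$ has the row and column sums of $x$ and vanishes wherever $x$ does. In particular, $W(R)=p+\eta R\|x\|$.

*First inequality.* Take $R=16s$, and let $y$ come from Proposition 2. Then $c(y)\le1536Ls^2\le(Bs)^2$, and

$$\mu(y)\ge p+\eta\|x\|^2/4=p+4s\eta\|x\|.$$

By (A.2) and Cauchy–Schwarz, the right side is at least $W(4s)$.

*Second inequality.* Write $u=Bs$, take $R=3u$, and put $\lambda=\|x\|/u$. Entries of plans are at most $2$, so every $y\in\Psi(u)$ satisfies

$$\langle x,y\rangle\le\lambda u^2+2\sum_e(x_e-\lambda U_e)_+.$$

The summands are independent and lie in $[0,x_e]$. Their total mean is at most $\|x\|^2/(2\lambda)=u\|x\|/2$. By Hoeffding's inequality, the sum is at most $u\|x\|$ except with probability $e^{-u^2/2}$. In that case $\langle x,y\rangle\le3u\|x\|$ on all of $\Psi(u)$, and (A.2) gives $V(u)\le W(3u)$. ∎

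### A.4 Two Lemmas on the Algorithms

**Lemma 1.** *Given the group and its tolls, with probability at least $1-1/(2D)$,*

$$\mu_{t,e}-w_e\le\ell_e\le\mu_{t,e} \tag{A.3}$$

*holds for every pair $e$ at the start of every batch $t$.*

*Proof.* Fix a spell of $e$, and write $\mu_e$ for its mean. In each batch, the pair has $\lfloor d_ty_e\rfloor$ certain tasks. It has one further task with probability equal to the fractional part of $d_ty_e$. Reveal these one at a time, before the other data of the batch. Then $X_e-\mu_e(H_e-L)$ is a martingale with increments in $[-1,1]$ and predictable quadratic variation at most $H_e$.

By Freedman (1975), such a martingale reaches absolute value $a$ while its predictable variation is at most $v$ with probability at most $2\exp(-a^2/(2(v+a)))$. For $v=2^iL$ and $a=2\sqrt{Lv}$, this is at most $2e^{-2L/3}$. Take a union bound over at most $m^2T$ spells and $O(\log2D)$ values of $i\ge0$. Choosing $v\in[H_e,2H_e)$ gives

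$$|X_e-\mu_e(H_e-L)|\le3\sqrt{LH_e}.$$

Since $L\le\sqrt{LH_e}$, (A.3) follows from (5.1). ∎

Let $y^\circ$ solve (5.2), put $H^+=H+d'y^\circ$, and let $w^+$ be the widths computed from $H^+$. Define

$$g=\frac{49L}{d'}\sum_e\frac{H_e^+-H_e}{c_eH_e^+}. \tag{A.4}$$

**Lemma 2.** *Suppose that some plan $\hat y$ has $\ell(\hat y)\ge F+\varepsilon$, where $\varepsilon>0$. Then every plan $y$ satisfies*

$$w^+(y)^2\le g\,c(y)\Big(1+\frac{(F-\ell(y))_+}{\varepsilon}\Big).$$

*Proof.* Let $\alpha=\varepsilon/(\varepsilon+(F-\ell(y))_+)$. The plan $\alpha y+(1-\alpha)\hat y$ is feasible in (5.2), so the first-order condition gives

$$\alpha\sum_e\frac{y_e}{c_eH_e^+}\le\sum_e\frac{y^\circ_e}{c_eH_e^+}=\frac g{49L}.$$

By Cauchy–Schwarz, $w^+(y)^2\le49L\,c(y)\sum_ey_e/(c_eH_e^+)$. ∎

### A.5 Proof of Theorem 1 and Corollary 1

Let $\kappa=\max_t\|x_t\|$. We may assume $\kappa^2\le D$, since otherwise (4.1) is trivial. Fix a group $I$, and index its quantities by the batch $t$. Let $\mathcal E$ be the event that (A.3) holds and

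$$W_t(4s_{j-1})\le V_t(s_j)\le W_t(3s_j)\qquad(t\le T,\ 1\le j\le J+1). \tag{A.5}$$

The means do not depend on the tolls. Hence Lemma 1 and Proposition 3 give $\mathbb P(\mathcal E^c)\le1/D$. Steps 1–3 take place on $\mathcal E$.

*Step 1: Uncertainty at each budget.* Let $h=h_t$ attain the maximum that defines $F_t$. Call $j\geq1$ *active* in batch $t$ if $j\le h+1$ and $V_t(s_j)\ge F_t$. For $y\in\Psi(s_j)$, put $\Delta(y)=V_t(s_j)-\mu_t(y)$, and define

$$b_{t,j}=\max_{y\in\Psi(s_j)}\{w_t(y)-\Delta(y)\}\in[0,m],\qquad\gamma_t=B\rho+\sum_{j\text{ active}}\frac{b_{t,j}}{s_j}.$$

Applying (A.3) to a plan that attains $V_t(s_j)$ gives $V_t(s_j)\le M_t(s_j)+b_{t,j}$. Also $M_t(s_j)\le F_t+B\rho s_j$, including for $j=J+1$, because $M_t(s_{J+1})=M_t(s_J)$. An inactive $j\le h+1$ has $V_t(s_j)<F_t$. Therefore

$$V_t(s_j)\le F_t+\gamma_ts_j\quad(1\le j\le h+1),\qquad V_t(s_h)\ge M_t(s_h)\ge F_t. \tag{A.6}$$

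*Step 2: From nearby budgets to all plans.* We claim that every $x\in\Psi$ satisfies

$$\mu_t(x)\le F_t+B^2\gamma_tR,\qquad R=\max\{\|x\|,s_0\}. \tag{A.7}$$

If $R\le4s_h$, let $j\ge1$ be least with $R\le4s_{j-1}$. Then $j\le h+1$ and $s_j\le B^2R$. By (A.5) and (A.6), $\mu_t(x)\le V_t(s_j)\le F_t+\gamma_ts_j$, as required.

If $R>4s_h$, then (A.5) and (A.6) give

$$W_t(3s_h)\ge F_t,\qquad W_t(4s_h)\le V_t(s_{h+1})\le F_t+B\gamma_ts_h.$$

So the average slope of $W_t$ on $[3s_h,4s_h]$ is at most $B\gamma_t$. By concavity,

$$\mu_t(x)\le W_t(R)\le F_t+B\gamma_ts_h+B\gamma_t(R-4s_h)\le F_t+B\gamma_tR.$$

*Step 3: Uncertainty contracts.* Define $b^+_{t,j}$ as $b_{t,j}$, with $w_t^+$ in place of $w_t$. Then $0\le b^+_{t,j}\le b_{t,j}$.

Suppose that $j$ is active. A plan attaining $M_t(s_h)$ exceeds the floor by $\rho s_{h+1}\ge\rho s_j$, so Lemma 2 applies with $\varepsilon=\rho s_j$. For $y\in\Psi(s_j)$,

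$$F_t-\ell_t(y)\le\Delta(y)+w_t(y)\le2\Delta(y)+b_{t,j}.$$

Hence

$$w_t^+(y)^2\le\frac{s_jg_t}{\rho}\big(\rho s_j+2\Delta(y)+b_{t,j}\big).$$

Use $\sqrt{uv}\le(u+v)/2$, subtract $\Delta(y)$, and maximize over $y$. This gives

$$b^+_{t,j}\le\frac{b_{t,j}}2+\frac{s_j}2\Big(\rho+\frac{g_t}\rho\Big). \tag{A.8}$$

Suppose that $q_t$ agents of the group are replaced after batch $t$. The affected pairs carry mass at most $4q_t$ in any plan. So each of $w(y)$, $\mu(y)$ and $V(s_j)$ changes by at most $4q_t$, and $b_{t+1,j}\le b^+_{t,j}+12q_t$.

With $N_I=m+\sum_{t<T}q_t$, telescoping gives $\sum_t(b_{t,j}-b^+_{t,j})\le12N_I$. Together with (A.8),

$$\sum_{t:\ j\text{ active}}\frac{b_{t,j}}{s_j}\le\frac{24N_I}{s_0}+\sum_{t=1}^T\Big(\rho+\frac{g_t}\rho\Big). \tag{A.9}$$

*Step 4: Summation.* Since $(H^+-H)/H^+\le\log(H^+/H)$, one spell of pair $e$ contributes at most

$$\frac{49L}{c_e}\log(1+2D/L)\le\frac{49L^2}{c_e}$$

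to $d\sum_tg_t$. There are at most $2mN_I$ spells, and they do not depend on the tolls. Also $\mathbb E[1/c_e]=\log(1+m/L)\le L$ and $\mathbb EN_I\le mN/n$. By the definitions of $\rho$ and $s_0$,

$$d\,\mathbb E\sum_tg_t\le98L^3m^2N/n=98\rho^2D,\qquad\frac{d\,\mathbb EN_I}{s_0}\le m\sqrt{ND/n}\le\rho D.$$

Summing (A.9) over $j$ now gives

$$d\,\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_t\gamma_t\Big]\le\big(B+123(J+1)\big)\rho D\le CL\rho D.$$

On $\mathcal E$, the chosen plan has $\mu_t(y_t^\circ)\ge\ell_t(y_t^\circ)\ge F_t$. Apply (A.7) to the plans $x_t^I$ of Proposition 1. The complement of $\mathcal E$ costs at most $m$ in expectation, so

$$d\sum_t\mathbb E\big[\mu_t(x_t^I)-\mu_t(y^\circ_t)\big]\le CL^{7/2}\max\{\kappa,s_0\}\,m\sqrt{ND/n}+m.$$

Rounding preserves expected output. Sum over the groups, and add the loss $14n\kappa^2\le14\kappa n\sqrt D$ from Proposition 1. Since

$$\max\{\kappa,s_0\}\sqrt{nND}\le\kappa\sqrt{nND}+Nd,$$

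this proves (4.1). ∎

*Proof of Corollary 1.* The first claim of (i) follows from (2.3). In the $K$-type model, averaging an optimal plan over all permutations that preserve types gives an optimal plan that is $K$-type based.

For (ii), classify the agents by $k^q$ cubes of side $1/k$. The same averaging now loses at most $nk^{-\beta}$ per unit of workload. Add $nDk^{-\beta}$ to the bound in (i) with $K=k^q$, and take $k=\lceil D^{1/(2\beta+q)}\rceil$. ∎

### A.6 Proof of Theorem 2

We may again assume $\kappa^2\le D$. In a given group, with probability at least $1-1/D$, both (A.3) and $V(s)\ge W(12\kappa)$ hold. Work on this event, and let $y^*$ attain $V(s)$.

We show by induction that $w(y^*)\le\varepsilon$ at the start of each epoch. This holds initially, since $\varepsilon=m$. If it holds in some epoch, then

$$\ell(y^*)\ge V(s)-\varepsilon\ge M(s)-\varepsilon=F.$$

By (A.4), $g\le49L\Lambda/d'$. Lemma 2 therefore gives $w^+(y^*)\le7s\sqrt{L\Lambda/d'}$, which is the next value of $\varepsilon$.

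It follows that the chosen plan satisfies

$$\mu(y^\circ)\ge F\ge\ell(y^*)-\varepsilon\ge V(s)-2\varepsilon\ge\mu(x^I)-2\varepsilon.$$

Suppose that batch $t\ge2$ lies in an epoch that began at cumulative workload $D'$. Then $D_{t-1}<2D'$, and the previous epoch had workload at least $D'/2\ge D_{t-1}/4$. Since $\mathbb E\Lambda\le m^2L$, the value of $\varepsilon$ used in batch $t$ has expectation at most $CL^{3/2}m\kappa/\sqrt{D_{t-1}}$.

The exceptional event and Proposition 1 add at most $15m\kappa^2/D\le15m\kappa/\sqrt D$. Summing over the groups proves (4.2). Bound (4.3) follows from (2.3) and the trivial bound $nd_t$ on the regret of batch $t$. ∎

### A.7 Proof of Theorem 3

*Proof of Part (i).* Let $k=\min\{K,\lfloor n/2\rfloor\}$, so that $k\ge\max\{2,K/3\}$. Fix $t$, and draw the types independently and uniformly from $[k]$. Let outcomes be Bernoulli with

$$\Upsilon(a,b)=\tfrac12+\delta\,\mathbb 1\{a=b\},\qquad\delta=\tfrac1{100}\min\Big\{1,\sqrt{k/D_{t-1}}\Big\}.$$

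An agent is the only one of its type with probability at most $(1-1/k)^{2k-1}\le e^{-2}$. Arrange each type with at least two members in a directed cycle, and insert the lone agents into these cycles. Each insertion creates at most two mixed pairs. So the oracle's expected share of same-type tasks is at least $1-2e^{-2}>0.7$.

Now fix a batch $u\le t$ and an agent $i$, and condition on all other types. Let $P_a$ be the law of the earlier history and $A_u$ when $i$ has type $a$. Let $Q$ be that law when every task involving $i$ has mean $1/2$. Let $T_a$ count the earlier tasks of $i$ with partners of type $a$. The chain rule gives $\mathrm{KL}(Q\|P_a)\le4\delta^2\,\mathbb E_QT_a$, and the workload limits give $\sum_aT_a\le4D_{t-1}$. By Pinsker's and Jensen's inequalities,

$$\frac1k\sum_a\mathrm{TV}(Q,P_a)\le\sqrt{8\delta^2D_{t-1}/k}\le0.03.$$

Let $R_a$ count the tasks of batch $u$ in which $i$ has the first role and its partner has type $a$. Put $R=\sum_aR_a\le2d_u$. Changing measure to $Q$ and back, and using $k\ge2$,

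$$\frac1k\sum_a\mathbb E_{P_a}R_a\le\frac12\mathbb E_QR+0.06\,d_u\le\frac1{2k}\sum_a\mathbb E_{P_a}R+0.09\,d_u.$$

Average over the other types and sum over $i$. The policy's expected share of same-type tasks is then at most $0.59$. So each batch $u\le t$ has average regret at least $\delta nd_u/10$, and later batches have nonnegative regret. Some assignment of types therefore has $\mathrm{Reg}^*\ge\delta nD_t/10$. ∎

*Proof of Part (ii).* Divide the horizon into $G=\lfloor N/n\rfloor\le T$ generations, each with at least $t=\lfloor T/G\rfloor$ batches. Replace the whole pool between generations, drawing fresh types. Earlier generations carry no information about the current types, so the argument of part (i) applies within each generation.

Applied to the first batch of each generation, it gives regret at least $c_0Gnd$. Applied to the first $t$ batches, whose workload is at least $D/(2G)$, it gives regret at least $c_0\min\{nD,\ n\sqrt{KGD}\}$. Take the instance with the larger bound, and use $G\ge N/(2n)$. ∎
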